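# Robustly Complete Compositional Controller Synthesis for Continuous-Time Networks and Its Exact Cost in Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional abstraction-based synthesis can fail even when suitable decentralized controllers exist. We determine how much communication is needed to remove this defect. We consider nonlinear continuous-time networks with bounded local disturbances and a given sampling period, in which each controller reads a prescribed set of component states, including its own. A specification consists of a bounded global safe set and, for each controller, an ω-regular objective on the states it reads. Completeness is required up to an arbitrarily small robustness margin.

We prove that a complete synthesis procedure exists if and only if the architecture avoids one pattern, which we call a *joined fork*. Without it, local finite abstractions and finite-state contracts are complete, with no stability or small-gain assumption. With it, synthesis is undecidable and finite-state controllers do not suffice, even for safety and for stable, arbitrarily weakly coupled components. Consequently, the least number of states per controller that permits complete synthesis is exactly the tree-depth of the moralized interconnection graph. For a cascade of $N$ components this is $\lceil\log_2(N+1)\rceil$. These are decidability results, and the procedure is not efficient.

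## I. Introduction

Abstraction-based synthesis replaces a continuous system by a finite one, solves a game on it, and refines the winning strategy to a controller. For a single controller, essentially nothing is lost: if a specification can be enforced robustly, a fine enough abstraction finds a controller [2].

For networks, Mallik, Schmuck, Soudjani and Majumdar [1] abstract each component separately and let each controller treat its neighbors as adversaries. Their method is sound, scales well and needs no communication. However, it requires weak coupling, and when it fails, nothing is known about whether decentralized controllers exist. The classical way to regain completeness is to order the controllers linearly by their information [6]–[8]. Some controller must then read the entire network.

This paper locates the boundary between these two extremes. Controllers with incomparable information cause no difficulty by themselves. Synthesis becomes undecidable precisely when two states that are known to incomparable sets of controllers both affect one component, through its dynamics or through its controller. On a cascade, logarithmically many measurements per controller avoid this.

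### Outline and Contributions

The paper has three parts.

*Part I* (Sec. II–III) concerns finite systems. We define joined forks and show that, in their absence, every winning decentralized strategy is certified by contracts arranged along a tree. This makes synthesis decidable for global safety together with one ω-regular objective per controller (Thm. 1).

*Part II* (Sec. IV–VI) concerns continuous-time networks with local disturbances and sampled inputs. Without a joined fork, we obtain a procedure that is complete up to a margin (Thm. 2). For every architecture with a joined fork, we show that no such procedure exists (Thm. 3).

*Part III* (Sec. VII–VIII) derives the exact communication requirement (Thm. 4). For the interconnection graph of the 200-component example in [1], it is eight states per controller, even if only local specifications are allowed.

### Related Work

Small-gain conditions for compositional abstraction are developed in [1], [3]. Majumdar et al. [4] reduce conservatism by negotiating assume-guarantee contracts, with a procedure that is sound but incomplete. Our notion of completeness follows Liu [2], and our abstraction is a componentwise version of the constructions in [2], [5].

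Pnueli and Rosner [6] proved that distributed synthesis is undecidable for finite systems, and decidable for pipelines. We use the automata constructions of Kupferman and Vardi [7]. Finkbeiner and Schewe [8] showed that every information fork causes undecidability for global temporal specifications. For local specifications, Madhusudan and Thiagarajan [9] and Fridman and Puchala [10] classified the decidable architectures of processes that communicate over channels. These classifications are the closest to ours. Our model differs in having two graphs, one for physical coupling and one for observation, so a disturbed component can be driven by states that its controller does not see. We also allow a global safe set. To our knowledge, the resulting criterion and its connection with tree-depth are new.

Our contracts combine two known ideas: coordination through common information [11] and variable elimination along a tree [12]. The undecidability proof starts from the consensus games of Berwanger and van den Bogaard [13].

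## II. Architectures

### A. Preliminaries

Norms and distances refer to the maximum norm unless stated otherwise, and $[r]_+=\max\{r,0\}$. A *box* is a product of compact intervals with rational endpoints, possibly a single point. For a tuple $x=(x_i)_{i\in I}$ and $J\subseteq I$ we write $x_J=(x_i)_{i\in J}$, and we use the same notation for products of sets.

Let $I$ be a finite set of components and $\mathcal I\subseteq I\times I$ an irreflexive connectivity relation. The neighbors of $i$ are $\mathcal N(i)=\{j\mid (j,i)\in\mathcal I\}$. Reachability refers to directed paths in $\mathcal I$, including those of length zero.

### B. Joined Forks

Every component has one controller, which carries the same index.

**Definition 1.** An *architecture* consists of $\mathcal I$ and sets $O_i\subseteq I$ with $i\in O_i$. Controller $i$ *reads* the components in $O_i$. The *audience* of $a$ and the *scope* of $i$ are
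$$A_a=\{i\mid a\in O_i\},\qquad F_i=O_i\cup\mathcal N(i).$$

Thus $F_i$ collects the states that enter the closed-loop dynamics of component $i$.

**Definition 2.** A *joined fork* is a tuple $(j,a_1,a_2,p_1,p_2)$ of components, not necessarily all distinct, such that
$$a_1,a_2\in F_j,\qquad a_1\in O_{p_1}\setminus O_{p_2},\qquad a_2\in O_{p_2}\setminus O_{p_1}.$$

Equivalently, there is no joined fork if and only if, within each scope, the audiences are totally ordered by inclusion.

**Example 1.** Consider the cascade $1\to2\to3$. If each controller reads its own state and that of its upstream neighbor, then $A_1=\{1,2\}$ and $A_2=\{2,3\}$. Since $1,2\in F_2$, there is a joined fork. Now let $O_1=\{1,2\}$, $O_2=\{2\}$ and $O_3=\{2,3\}$. Only $A_1$ and $A_3$ are incomparable, and no scope contains both $1$ and $3$. This architecture has no joined fork, although controllers 1 and 3 have incomparable information.

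### C. The Audience Tree

Suppose there is no joined fork. If $i\in A_a\cap A_b$, then $a,b\in F_i$, so $A_a$ and $A_b$ are nested. The distinct audiences therefore form a forest under inclusion, with larger sets above smaller ones. Adding a formal root $\top$ gives the *audience tree*.

Place each component $a$ at the node $A_a$. For a node $v$, let

- $I_v$ be the set of components placed at $v$, with $I_\top=\emptyset$;
- $P(v)$ be the set of components placed at $v$ or above it;
- $S(v)$ be the set of components placed at $v$ or below it.

The parent of $v$ is denoted by $v^-$.

**Lemma 1.** *For every $i$ there are a node $o(i)$ and a node $r(i)$, equal to or below $o(i)$, such that $O_i=P(o(i))$ and $F_i\subseteq P(r(i))$.*

*Proof.* Let $o(i)$ be the smallest audience containing $i$. Then $a\in O_i$ if and only if $A_a\supseteq o(i)$. Let $r(i)$ be the smallest audience of a member of $F_i$. It exists because these audiences form a chain, and $o(i)$ belongs to that chain. ∎

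## III. Contracts for Finite Networks

### A. Finite Networks

A *finite network* has nonempty finite state sets $\hat X_i$, initial sets $\hat X_i^0$, input sets $\hat U_i$, a hold length $M\ge1$, and transition maps
$$\Delta_i:\hat X_{\{i\}\cup\mathcal N(i)}\times\hat U_i\to2^{\hat X_i}.$$
A *history on $J$* is a nonempty finite or infinite sequence in $\hat X_J$. A history on $\emptyset$ records only its length. A *strategy* $\sigma$ consists of maps $\sigma_i$ from finite histories on $O_i$ to $\hat U_i$.

Given $\sigma$, a history $\hat x$ obeys *rule $i$* if $\hat x_i(0)\in\hat X_i^0$ and, at each of its steps,
$$\hat x_i(l+1)\in\Delta_i\big(\hat x_{\{i\}\cup\mathcal N(i)}(l),\hat u_i(l)\big),\qquad \hat u_i(l)=\sigma_i\big(\hat x_{O_i}(0),\dots,\hat x_{O_i}(M\lfloor l/M\rfloor)\big).$$
A *play* is a history on $I$ that obeys all rules.

A specification consists of a set $\hat Z\subseteq\hat X_I$ and ω-regular languages $\hat\varphi_i$ over $\hat X_{O_i}$. The strategy is *winning* if every finite play ends in $\hat Z$ and every infinite play satisfies $\hat x_{O_i}\in\hat\varphi_i$ for all $i$.

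### B. Contracts

Assume there is no joined fork. Rule $i$ involves only the components in $F_i$, and we *attach* it to the node $r(i)$. By Lemma 1:

(∗) The rules attached at or below a node $v\ne\top$ involve only $P(v^-)\cup S(v)$.

Once the history on $P(v)$ is fixed, the subtrees below $v$ can therefore be filled in independently. A contract tells the rest of the network which current states a subtree may be in.

Call $c$ a *side node* of $i$ if $c$ is not on the path from $\top$ to $o(i)$, but $c^-$ is. The sets $S(c)$ of the side nodes partition $I\setminus O_i$.

**Definition 3.** A *contract* for $v\neq\top$ is a map $C_v$ from finite histories on $P(v^-)$ to subsets of $\hat X_{S(v)}$. We apply it to histories on larger sets by restriction, and we put $C_\top\equiv\hat Z$. A family of contracts is *valid* for $\sigma$ if the following hold.

**(C1)** For every node $v$ and every finite history $y$ on $P(v)$ that obeys the rules attached to $v$ and ends at step $l$,
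$$\{y_{I_v}(l)\}\times\prod_{c\text{ child of }v}C_c(y)\ \subseteq\ C_v(y).$$

**(C2)** Let $y$ be an infinite history on $O_i$ that obeys the rules attached at or above $o(i)$. If $C_c(y')\ne\emptyset$ for every side node $c$ of $i$ and every finite prefix $y'$ of $y$, then $y\in\hat\varphi_i$.

A contract may take the value $\emptyset$. In this way a subtree promises that a certain history of the states above it will not occur.

**Lemma 2.** *A strategy is winning if and only if it has a valid family of contracts.*

*Proof.* Let the contracts be valid, and let $\hat x$ be a finite play ending at step $l$. Induction from the leaves, using (C1), gives $\hat x_{S(v)}(l)\in C_v(\hat x)$ for every $v$. At the root this is $\hat x(l)\in\hat Z$. It also shows that no contract is empty along a play, so (C2) applies to every infinite play. Hence $\sigma$ is winning.

Conversely, let $\sigma$ be winning. For a history $y$ on $P(v^-)$, a *witness* is a history $z$ on $S(v)$, of the same length, such that $(y,z)$ obeys all rules attached at or below $v$. This is well defined by (∗). For finite $y$, let $C_v(y)$ be the set of last states of witnesses.

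For (C1), take an element of the left side and choose a corresponding witness for each child. The sets $S(c)$ are disjoint, so these witnesses and $y$ combine into one history. By (∗), it obeys every rule attached at or below $v$. For $v\ne\top$ this proves the inclusion. For $v=\top$ the combined history is a play, and so it ends in $\hat Z$.

For (C2), fix a side node $c$. Every finite prefix of $y$ has a witness at $c$, and prefixes of witnesses are witnesses. König's lemma gives an infinite witness. Combining $y$ with these witnesses, for all side nodes, gives an infinite play. Hence $y\in\hat\varphi_i$. ∎

### C. Computing Strategies and Contracts

For finite nonempty sets $D$ and $Y$, a *tree* is a map $t:D^+\to Y$. A set of trees is *regular* if a parity tree automaton accepts it. The *widening* $\operatorname{wide}(t):(D\times D')^+\to Y$ applies $t$ after discarding the $D'$-coordinates. We use the following standard facts [7], [14], [15], all of which are effective.

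1. The trees whose branches all satisfy a given ω-regular condition on directions and labels form a regular set.
2. Regular sets are closed under intersection and under projection of labels.
3. If $L$ is regular, then so is $\{t\mid\operatorname{wide}(t)\in L\}$.
4. Emptiness is decidable, and a nonempty regular set contains a finite-state tree, that is, one computed by a finite automaton.

This brings us to the first main result.

**Theorem 1.** *For finite networks whose architecture has no joined fork, it is decidable whether a winning strategy exists. If one exists, a finite-state winning strategy and finite-state valid contracts can be computed.*

*Proof.* Let node $v$ choose the inputs of all controllers $i$ with $o(i)=v$, and the contracts of all its children. These choices are functions of the history on $P(v)$. Together they form a tree $\theta_v:\hat X_{P(v)}^+\to Y_v$ with a finite label set $Y_v$.

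Let $\Phi_v$ be the conjunction of (C1) at $v$ and of (C2) for all $i$ with $o(i)=v$. A rule $i$ attached at or above $v$ uses an input chosen at $o(i)$, which is also at or above $v$. The contracts that occur in $\Phi_v$ are likewise chosen at or above $v$. Thus $\Phi_v$ requires an ω-regular property of every infinite history on $P(v)$, labeled with the choices of $v$ and its ancestors. By Lemma 2, we must decide whether some family $(\theta_v)$ satisfies every $\Phi_v$.

Starting from the leaves, define a set $L_v$ of trees with directions in $\hat X_{P(v)}$ and with one label in $Y_{v'}$ for each $v'$ at or above $v$. A tree $t$ belongs to $L_v$ if it satisfies $\Phi_v$ and, for each child $c$ of $v$, there is a tree $\theta_c$ with
$$(\operatorname{wide}(t),\theta_c)\in L_c. \tag{1}$$
By facts 1–3, each $L_v$ is effectively regular.

If a suitable family exists, induction from the leaves shows that the widened choices of $v$ and its ancestors form a tree in $L_v$. In particular $L_\top\ne\emptyset$.

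Conversely, if $L_\top\neq\emptyset$, choose a finite-state tree in it and proceed downwards. Given a finite-state $t\in L_v$, the trees $\theta_c$ satisfying (1) form a nonempty set. This set is regular, as one sees by taking the product of the automata for $t$ and $L_c$. Fact 4 provides a finite-state member. The resulting family satisfies every $\Phi_v$. ∎

## IV. Control Systems

### A. Networks and Controllers

A *network of control systems* is given by
$$\dot x_i=f_i(x_i,x_{\mathcal N(i)},u_i,w_i),\qquad x_i(0)\in X_i^0,\quad u_i\in U_i,\quad w_i\in W_i.$$
Here $X_i^0,U_i,W_i$ are boxes, and $w_i$ is a measurable local disturbance. Each $f_i$ is built from its arguments and rational constants by addition, multiplication, minimum and maximum. In particular, bounds and Lipschitz constants on boxes can be computed. We write $\dot x=f(x,u,w)$, $x\in\mathbb R^n$, for the whole network.

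Fix a rational sampling period $\tau>0$. Each component has one measured signal $y_i$, which is available to its whole audience. A *controller* $\gamma$ consists of arbitrary maps $\gamma_i$ with values in $U_i$, and it applies
$$u_i(t)=\gamma_i\big(y_{O_i}|_{[0,k\tau]}\big)\qquad\text{for }t\in[k\tau,(k+1)\tau).$$
It is *finite-state* if, for some integer $M$, each $y_j$ is passed every $\tau/M$ time units through a map with finitely many values, and each $\gamma_i$ is computed from these values by a finite automaton.

A *$\delta$-run* is a maximal closed-loop trajectory with $x(0)\in X^0$ such that
$$\|\dot x-f(x,u,w)\|\le\delta\ \text{ almost everywhere},\qquad \|y-x\|\le\delta.$$

### B. Specifications and Completeness

A *specification* $\varphi$ consists of a safe set $Z$, which is a finite union of boxes, and one parity automaton $\varphi_i$ per controller. At each sampling instant, $\varphi_i$ reads the truth values of finitely many rational linear inequalities in $x_{O_i}$. The specification is *local* if $Z=\prod_iZ_i$ and each $\varphi_i$ depends only on $x_i$. It is a *safety specification* if the automata accept everything.

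A trajectory *satisfies* $\varphi$ if $x(t)\in Z$ for all $t\ge0$ and all automata accept $(x(k\tau))_k$. It satisfies $\varphi$ *up to $\delta$* if $\operatorname{dist}(x(t),Z)\le\delta$ for all $t\geq0$ and some sequence within $\delta$ of $(x(k\tau))_k$ is accepted by all automata.

**Definition 4.** An *instance* consists of a network, a period $\tau$, a specification $\varphi$ and a rational margin $\delta\in(0,1]$. It is *$\delta$-solvable* if, for some controller, all $\delta$-runs satisfy $\varphi$. A controller is *$\delta$-correct* if all its $0$-runs satisfy $\varphi$ up to $\delta$.

A procedure is *robustly complete* for an architecture if it terminates on every instance over that architecture, and either returns a $\delta$-correct finite-state controller or correctly reports that the instance is not $\delta$-solvable.

## V. Compositional Abstraction

Choose an integer $R$ with $Z\cup X^0\subseteq[-R,R]^n$. On $[-R-1,R+1]^n\times U\times W$, let $\|f\|\le\chi-1$ and let $L$ be a Lipschitz constant of $f$. Choose first $h=\tau/M$ and then $\eta$ so small that
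$$\eta+h\chi\le\delta,\qquad L(\eta+h\chi)+2\eta/h\le\delta/2. \tag{2}$$
We also require that $1$ and all endpoints of $X^0$ be integer multiples of $\eta$.

Let $\hat X_i$ be the grid of multiples of $\eta$ in component $i$'s factor of $[-R-1,R+1]^n$, and let $Q$ round each coordinate to a nearest grid value. Let $\hat U_i\subseteq U_i$ and $\hat W_i\subseteq W_i$ be finite rational $\eta$-nets, and put $\hat X_i^0=X_i^0\cap\hat X_i$. Define
$$\hat x_i'\in\Delta_i(\hat x,\hat u_i)\iff \operatorname{dist}\Big(\frac{\hat x_i'-\hat x_i}{h},\ \operatorname{conv}f_i(\hat x_i,\hat x_{\mathcal N(i)},\hat u_i,\hat W_i)\Big)\le\frac\delta2. \tag{3}$$
Each $\Delta_i$ is computed from $f_i$ alone, by linear programming. Finally, let $\hat Z=Z\cap\hat X_I$, and let $\hat\varphi_i$ apply $\varphi_i$ to the steps $0,M,2M,\dots$.

**Lemma 3.** *For every architecture:*

*(a) A winning strategy, applied to the readings $Q(y(lh))$, is a $\delta$-correct controller.*

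*(b) If the instance is $\delta$-solvable, then a winning strategy exists.*

*Proof.* (a) Consider a $0$-run and put $\hat x(l)=Q(x(lh))$. We show by induction that $\hat x(0),\dots,\hat x(l)$ is a play and that $\|x(lh)-\hat x(l)\|\le\eta$. Both claims hold for $l=0$.

If they hold for $l$, then $\hat x(l)\in Z$. During the next step the state stays within $\eta+h\chi\le1$ of $\hat x(l)$. Its mean velocity in component $i$ is therefore within $L(\eta+h\chi)$ of the convex hull in (3). Rounding both endpoints adds at most $2\eta/h$, so (2) gives (3).

Thus $\hat x$ is an infinite play, and it meets the finite specification. Since $\eta+h\chi\le\delta$, the run satisfies $\varphi$ up to $\delta$.

(b) Let $\gamma$ witness $\delta$-solvability. The strategy $\sigma_i$ feeds $\gamma_i$ with the $O_i$-part of the signal $y(t)=\hat x(\lfloor t/h\rfloor)$. It obtains an input $u_i$ and plays some $\hat u_i\in\hat U_i$ within $\eta$ of it.

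Given a play $\hat x$, we construct a $\delta$-run of $\gamma$ with this measured signal and with $x(lh)=\hat x(l)$. Suppose it is constructed up to time $lh$. It extends to a $\delta$-run, so $\hat x(l)\in Z$. By (3), we can write
$$\frac{\hat x_i(l+1)-\hat x_i(l)}h=\sum_{\hat w\in\hat W_i}\alpha_{i,\hat w}\,f_i(\hat x(l),\hat u_i,\hat w)+d_i$$
with convex weights $\alpha_{i,\hat w}$ and $\|d_i\|\le\delta/2$. Let $w_i$ take the value $\hat w$ for a fraction $\alpha_{i,\hat w}$ of the step, and continue the trajectory by
$$\dot x_i=f_i(\hat x(l),\hat u_i,w_i(t))+d_i.$$
It reaches $\hat x(l+1)$ and stays within $h\chi\le\delta$ of $\hat x(l)$, so the measurement error is admissible. Moreover,
$$\|\dot x-f(x,u,w)\|\le\delta/2+L(\eta+h\chi)\le\delta.$$
Hence every play is the sampled version of a $\delta$-run or of a prefix of one, and $\sigma$ is winning. ∎

Combining Lemma 3 with Thm. 1 gives the second main result.

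**Theorem 2.** *Every architecture without a joined fork admits a robustly complete procedure.*

*Proof.* Construct the finite network and apply Thm. 1. If there is a winning strategy, a finite-state one yields a $\delta$-correct finite-state controller by Lemma 3(a). Otherwise the instance is not $\delta$-solvable, by Lemma 3(b). ∎

**Remark 1.** Each level of the audience tree requires an exponential automata construction. The resulting time bound is a tower of exponentials whose height grows with that of the tree.

## VI. Architectures with a Joined Fork

We now show that stability and weak coupling cannot compensate for a joined fork.

Call a network *$\varepsilon$-coupled* if $f_i=-\Lambda_ix_i+g_i$, where $\Lambda_i$ is diagonal with entries at least $1$, and $g_i$ is piecewise affine with Euclidean Lipschitz constant at most $\varepsilon$ in the state variables. For $\varepsilon\le1/4$, Young's inequality shows that $V_i=\|x_i-x_i'\|_2^2$ satisfies
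$$\dot V_i\le-V_i+\varepsilon\sum_{j\in\mathcal N(i)}V_j+\text{const}\cdot\|(u_i,w_i)-(u_i',w_i')\|_2^2.$$
The components are thus incrementally input-to-state stable, with coupling gains at most $\varepsilon$.

**Theorem 3.** *Fix an architecture with a joined fork and a rational $\varepsilon>0$. Among instances with an $\varepsilon$-coupled network and a safety specification:*

*(a) No algorithm distinguishes the $\delta$-solvable instances from those without a $\delta$-correct controller.*

*(b) Some $\delta$-solvable instance has no $\delta$-correct finite-state controller.*

*If some component is reachable from all members of the fork, both statements hold for local safety specifications.*

The proof occupies the rest of this section.

### A. Consensus Games

A *consensus game* [13] is a finite directed graph $(V,E)$ with an initial state $v_0$ and observation maps $\beta_1,\beta_2:V\to\Gamma$. States without successors are *final*, and each final state $v$ has a nonempty set $\Omega(v)\subseteq\{-1,1\}$. The initial and final states have the observation $\#$.

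A *solution* assigns to each path $\pi$ from $v_0$ to a final state $v$ a value $\lambda(\pi)\in\Omega(v)$, such that
$$\beta_1(\pi)=\beta_1(\pi')\ \text{ or }\ \beta_2(\pi)=\beta_2(\pi')\quad\Longrightarrow\quad\lambda(\pi)=\lambda(\pi').$$
Call a solution *regular* if a finite automaton computes $\lambda(\pi)$ from $\beta_1(\pi)$.

We use two results. First, existence of a solution is undecidable [13, Thm. 6]. Second, let $\mathcal L\subseteq\Sigma^+$ be context-sensitive. Then there is a solvable game in which every word of $\#\Sigma^+\#$ occurs as some $\beta_1(\pi)$, and in which every solution takes the value $1$ on exactly those of these words that lie in $\#\mathcal L\#$ [13, Thm. 4]. Taking $\mathcal L$ non-regular gives a solvable game without a regular solution.

Fix a game and identify $V$ with $\mathbb Z_{|V|}$. A *letter* is an element of $\Gamma\times V$, and we number the letters by positive integers. A pair of letters *encodes* $v$ if it has the form
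$$\big((\beta_1(v),\mu_1),\ (\beta_2(v),\mu_2)\big)\qquad\text{with }\mu_1+\mu_2=v.$$
An *encoding* of a path encodes each of its states, with one fixed pair used for the initial state. It consists of a first word and a second word. The two words together determine the path. The set of possible $s$-th words, however, depends only on $\beta_s(\pi)$, because either mask $\mu_s$ can be chosen freely.

### B. The Base Network

Let $(j,a_1,a_2,p_1,p_2)$ be the fork and put $\kappa=1/100$. The disturbances at $a_1$ and $a_2$ will spell out the two words, and controllers $p_1$ and $p_2$ must announce $\lambda$. If the disturbances do anything else, controller $j$ may cancel this obligation.

*Sources.* For $s=1,2$, component $a_s$ contains the state $q_s=(\xi_s,\zeta_s,\rho_s^0,\rho_s^1)$, with
$$\dot\xi_s=-\xi_s+\zeta_s,\qquad\dot\zeta_s=-\zeta_s+w_s,\qquad\dot\rho_s^b=-\rho_s^b+w_s^b\quad(b=0,1).$$
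We call $\xi_s$ a clock and $\rho_s^0,\rho_s^1$ registers. Initially $\xi_s=\zeta_s=6$, and both registers hold the $s$-th letter of the fixed pair for $v_0$.

Write $q=(q_1,q_2)$ and $\nu=\zeta_1-\xi_1$. If $\nu>0$, call $(\rho_1^0,\rho_2^0)$ the *new* pair and $(\rho_1^1,\rho_2^1)$ the *old* pair. If $\nu<0$, exchange these names.

Fix a smooth function $\xi^*$ such that $\xi^*(t+1)=-\xi^*(t)$, $\xi^*=6$ on $[0,\frac14]$, and $\xi^*(\frac34)=-3$. We also require that $\xi^*$ be nonincreasing on $[0,1]$, with slope at most $-1$ there wherever $|\xi^*|<5$.

An encoding of a path $v_0\dots v_K$ to a final state defines a *nominal signal* $q$ on $[0,K-\frac14]$. Both clocks equal $\xi^*$. During $[k-1,k-\frac34]$, register $k\bmod2$ of source $s$ moves linearly to letter $k$ of the $s$-th word. The registers are otherwise constant.

Let the disturbances range over $[-R,R]$, where the integer $R$ is now chosen large enough to generate all nominal signals. In every $\kappa$-run we have $\|q\|\le R+2$ and $\|\dot q\|\le2R+4$. Choose $\tau$ such that $1/(4\tau)$ is an integer and
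$$2\tau(2R+4)\le\kappa. \tag{4}$$

Let $\mathcal K$ be the set of $q$ with $\|q\|\le R+2$ that satisfy the following.

- The clocks agree: $\xi_1=\xi_2$.
- If $\xi_1>-5$, then $\rho_1^0,\rho_2^0$ are letters. If $\xi_1<5$, then $\rho_1^1,\rho_2^1$ are letters.
- If $|\xi_1|<5$, then $|\nu|\ge1$, and the old and new pairs encode states $v$ and $v'$ with $(v,v')\in E$.

This is a finite union of rational polytopes, and nominal signals stay in it.

*Monitor.* If $a_s\in O_j$, give controller $j$ an input $u_s^{\rm cp}\in[-R-3,R+3]^4$ and put $\tilde q_s=u_s^{\rm cp}$. Otherwise $a_s\in\mathcal N(j)$, and we put $\tilde q_s=q_s$. In both cases $f_j$ may depend on $\tilde q_s$. Component $j$ also has an input $u^{\rm st}\in[0,1]$ and states $e,m$, initially zero, with
$$\tau\dot e=-e+[\operatorname{dist}(\tilde q,\mathcal K)-6\kappa]_+,\qquad\tau\dot m=-m+[2u^{\rm st}-1]_+.$$

*Answers.* Controller $p_s$ has an input $u_s^{\rm an}\in[-1,1]$.

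A component with several roles receives all the corresponding variables. A component left without a state receives one with $\dot z=-z$ and $z(0)=0$.

Fix a box containing the states of all $\kappa$-runs. Let $\mathcal B$ be the set of pairs $(x,u)$, with $x$ in this box and $u\in U$, that satisfy at least one of the following.

- **(B1)** $\|u_s^{\rm cp}-q_s\|\ge5\kappa$ for some $s$ with $a_s\in O_j$.
- **(B2)** $q\in\mathcal K$, $m=0$ and $u^{\rm st}\ge\frac12$.
- **(B3)** $q\in\mathcal K$, $m=0$, $\xi_1\operatorname{sign}\nu=3$, the new pair encodes a final state $v$, and $\min\{\omega u_1^{\rm an},\omega u_2^{\rm an}\}\le0$ for every $\omega\in\Omega(v)$.

This set is also a finite union of rational polytopes.

**Lemma 4.** *If the game has a solution, then some controller has the following property. For every $\kappa$-run, every $t\geq 0$ and all nonnegative times $t_i\in[t-\tau,t]$, the tuple $(x_i(t_i),u_i(t_i))_{i\in I}$ has distance greater than $\kappa$ from $\mathcal B$.*

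*Proof.* Controller $j$ sets each $u_s^{\rm cp}$ to the measured value of $q_s$. It *stops* at the first sampling instant at which the measured value of $e$ is at least $6\kappa$. It uses $u^{\rm st}=0$ before that instant and $u^{\rm st}=1$ from then on.

Controller $p_s$ knows letter $0$. It takes its $k$-th *reading* at the first sampling instant, after the previous reading, at which $(-1)^k$ times the measured $\xi_s$ is at least $1$. The reading is the rounded measurement of register $k\bmod2$. If the observations read so far equal $\beta_s(\pi)$ for a path $\pi$ to a final state, the controller answers $\lambda(\pi)$. Otherwise it answers $1$.

*Step 1: the monitor.* Let $D(t)=\operatorname{dist}(q(t),\mathcal K)$. By (4), $\|\tilde q-q\|\le2\kappa$, so the term driving $e$ lies in $[D-8\kappa,D]$. Also $D(0)=e(0)=0$, and $D$ is $(2R+4)$-Lipschitz. The lag of the filter, the perturbation and the measurement error each contribute at most $\kappa$. Hence the measured $e$ lies in $[D-11\kappa,D+3\kappa]$. This has two consequences.

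(i) If controller $j$ stops at $t^*$, then $D(t^*)\ge3\kappa$. Moreover, $m>\frac12$ from time $t^*+\tau$ on.

(ii) If it has not stopped by time $t$, then $D<18\kappa$ on $[0,t]$.

*Step 2: decoding.* Suppose $D<18\kappa$ on $[0,t]$. Whenever $|\xi_1|\le4.5$, a nearest point of $\mathcal K$ shows that $|\nu|\ge1-36\kappa$. So $\xi_1$ is strictly monotone on each time interval spent in this range.

Call a maximal interval with $|\xi_1|\le4$ a *crossing*. Since $\xi_1(0)=6$, the crossings alternate in direction. In crossing $k$, the *level* $(-1)^k\xi_1$ increases from $-4$ to $4$, unless the crossing is cut off at time $t$.

The registers $\rho_s^0$ stay within $18\kappa$ of integers while $\xi_1\ge-4$. By continuity, their rounded values are constant on every such interval. The same holds for $\rho_s^1$ while $\xi_1\le4$. Thus the new pair of one crossing is the old pair of the next, and the first old pair encodes $v_0$. By the definition of $\mathcal K$, the successive new pairs encode states $v_1,v_2,\dots$ that continue $v_0$ to a path.

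Each measured clock differs from $\xi_1$ by less than $37\kappa<\frac12$. We claim that reading $k$ occurs in crossing $k$, at a level in $[\frac12,2]$, provided the crossing gets that far. By induction, $(-1)^k\xi_1\le-\frac12$ from reading $k-1$ (from time $0$ if $k=1$) until crossing $k$ begins. So reading $k$ cannot occur before level $\frac12$. It occurs at the latest at the first sampling instant with level at least $\frac32$, and that level is below $2$ by (4). Hence $p_s$ correctly reads the $s$-th word of the encoding.

*Step 3: separation.* Suppose the tuple is within $\kappa$ of a point $b\in\mathcal B$. By (4), $q$ is within $2\kappa$ of the $q$-part of $b$ at all nonnegative times in $[t-2\tau,t]$.

The value $u_s^{\rm cp}(t_j)$ was measured during that interval. So $b$ satisfies $\|u_s^{\rm cp}-q_s\|\le4\kappa$, which excludes (B1).

In the other two cases, $D\le2\kappa$ on that interval and $m(t_j)\le\kappa$. By (i), a stop during the interval contradicts the first bound, and an earlier stop contradicts the second. Hence controller $j$ has not stopped by time $t$. This excludes (B2), and by (ii), Step 2 applies.

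In case (B3), the interval $[t-2\tau,t]$ lies in some crossing $k$, at levels within $2\kappa$ of $3$, and $v_k$ is the final state named in (B3). Both controllers have taken exactly $k$ readings. Both therefore answer $\lambda(v_0\dots v_k)\in\Omega(v_k)$ throughout this interval. This excludes (B3). ∎

A *nominal run* is an initial part of a $0$-run in which $q$ is a nominal signal.

**Lemma 5.** *Suppose that, under some controller, no nominal run meets $\mathcal B$ at a sampling instant. Then the game has a solution. If the controller is finite-state, the game has a regular solution.*

*Proof.* Consider a nominal run and a sampling instant at which $e=m=0$. Avoiding (B2) gives $u^{\rm st}<\frac12$. Avoiding (B1), together with (4), gives $\|\tilde q-q\|<6\kappa$ throughout the period. Since $q\in\mathcal K$, both $e$ and $m$ remain zero. By induction, all states other than $q_1$ and $q_2$ vanish along the run.

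Controller $p_s$ does not read $a_{3-s}$. Its answer therefore depends only on the $s$-th word. The last instant $K-\frac14$ is a sampling instant, and at that instant all conditions of (B3) on the state hold. So the two answers have a common sign in $\Omega(v_K)$. This sign is a function of the first word alone, and also of the second word alone.

Put $\lambda(\pi)=1$ if some encoding of $\pi$ has sign $1$, and $\lambda(\pi)=-1$ otherwise. This value is admissible. If $\beta_s(\pi)=\beta_s(\pi')$, the two paths have the same set of $s$-th words, so $\lambda(\pi)=\lambda(\pi')$. Hence $\lambda$ is a solution.

Now let the controller be finite-state. On $[k-1,k]$, the signal $q_1$ depends only on the parity of $k$ and on the last three letters. The measurement instants repeat with period $1$. So a finite automaton computes the sign from the first word. Erasing the masks preserves regularity, and therefore $\lambda$ is regular. ∎

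### C. From the Base Network to a Safe Set

The set $\mathcal B$ involves inputs and several components. It remains to express it through states, without giving the controllers a new way to communicate. We do this with detectors that stay silent until a disturbance switches them on.

*Proof of Thm. 3.* Let $I_0=\{j,a_1,a_2,p_1,p_2\}$. Conditions (B1)–(B3) involve only these components. Compute a finite rational $\kappa/4$-net $\mathcal B'\subseteq\mathcal B$. Choose a rational $\tau'\le\tau$ such that the base state moves by at most $\kappa/4$ in time $\tau'$, and put $\Lambda=8|I|/\tau'$.

Give each $i\in I_0$ a new disturbance $w_i^{\rm on}\in[0,1]$. For each $b\in\mathcal B'$, add to component $i$ a state $z$, initially zero, with
$$\dot z=\Lambda\Big(-z+\min\Big\{w_i^{\rm on},\ \big[2-\tfrac2\kappa\|(x_i,u_i)-b_i\|\big]_+\Big\}\Big). \tag{5}$$
Here $x_i$ denotes the base state. If some component is reachable from all of $I_0$, relay $z$ to it along a shortest path, adding a state $\dot z_{\rm next}=\Lambda(-z_{\rm next}+z_{\rm prev})$, initially zero, at each step. Let $z_{b,i}$ be the last state of this chain, or $z$ itself if there is no relay.

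The impulse response of the chain is a probability density with mean at most $|I|/\Lambda$. By Markov's inequality, its mass outside $[0,\tau']$ is at most $\frac18$. Perturbations of size $\kappa$ change $z_{b,i}$ by at most $|I|\kappa/\Lambda\le\frac18$.

Within a box containing all $\kappa$-runs, define
$$Z=\{x\mid\text{for every }b\in\mathcal B'\text{ there is }i\in I_0\text{ with }z_{b,i}\le\tfrac12\}.$$
This is a finite union of boxes. It is local when the chains end in a common component. Put $\delta=\kappa$.

Suppose the game has a solution, and use the controller of Lemma 4. If a $\kappa$-run is outside $Z$ at time $t$, there is a $b$ with $z_{b,i}(t)>\frac12$ for all $i\in I_0$. For each such $i$, the minimum in (5) was then positive at some time $t_i\in[t-\tau,t]$. Hence $(x_i(t_i),u_i(t_i))$ is within $\kappa$ of $b_i$ for all $i\in I_0$, which contradicts Lemma 4. The instance is therefore $\delta$-solvable.

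Conversely, let a controller be $\delta$-correct. Consider nominal runs with $w^{\rm on}=0$. All detector states vanish in them, so the controller acts as a controller of the base network. Suppose such a run meets $\mathcal B$ at a sampling instant $t$. Choose $b\in\mathcal B'$ within $\kappa/4$ of that point, and set $w^{\rm on}=1$ from time $t$ on. The inputs are held, so the minimum in (5) equals $1$ on $[t,t+\tau')$. Hence $z_{b,i}(t+\tau')\ge\frac78$ for all $i\in I_0$. The distance to $Z$ is then at least $\frac38>\delta$, a contradiction. By Lemma 5 the game has a solution, and a regular one if the controller is finite-state.

Finally, order the $n$ state coordinates so that each is driven only by inputs, disturbances and earlier coordinates. The construction permits this, and every coordinate has decay rate at least $1$. Multiply the $k$-th coordinate by $\vartheta^k$, for a small rational $\vartheta\in(0,1)$. Every dependence on another state coordinate shrinks by a factor of at least $1/\vartheta$, so the network becomes $\varepsilon$-coupled. Rescale $Z$ and the initial state in the same way, and use the margin $\vartheta^n\kappa$. Errors of that size correspond to errors of at most $\kappa$ in the original coordinates, so both implications above persist.

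The construction is effective, so (a) follows from the undecidability of consensus games. Applying it to a solvable game without a regular solution gives (b). ∎

## VII. Decentralized Controllers

### A. The Classification

Thm. 2 and Thm. 3 together classify all architectures.

**Corollary 1.** *For every architecture, the following are equivalent.*

1. *There is no joined fork.*
2. *There is a robustly complete procedure.*
3. *Some algorithm distinguishes $\delta$-solvable instances from instances without a $\delta$-correct controller.*
4. *Every $\delta$-solvable instance has a $\delta$-correct finite-state controller.*

*If some component is reachable from all components, the equivalence also holds when 2–4 are restricted to local specifications.*

*Proof.* Thm. 2 shows that 1 implies 2, and 2 implies 3 and 4 by definition. By Thm. 3, each of 3 and 4 implies 1. ∎

The next statement concerns controllers that do not communicate, as in [1].

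**Corollary 2.** *Let $O_i=\{i\}$ for all $i$, and let $\mathcal I\ne\emptyset$. For networks with local disturbances there is no robustly complete procedure, even for $\varepsilon$-coupled networks with local safety specifications.*

*Proof.* An edge $(a,j)$ gives the joined fork $(j,a,j,a,j)$, and $j$ is reachable from all its members. ∎

### B. The Cost in Communication

An *elimination forest* of a graph $H$ is a rooted forest on its vertices in which every edge of $H$ joins a vertex to one of its ancestors. Roots have depth $1$. The *tree-depth* $\operatorname{td}(H)$ is the least possible maximum depth of such a forest [16].

Given an architecture, let $H$ be the graph on $I$ that joins two components whenever they lie in a common scope. If $O_i=\{i\}$ for all $i$, this is the *moralized interconnection graph*: each component is joined to its neighbors, and these neighbors are joined to each other. An *extension* of the architecture has the same $\mathcal I$ and sets $O_i'\supseteq O_i$.

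**Theorem 4.** *Among the extensions that admit a robustly complete procedure, the minimum of $\max_i|O_i'|$ equals $\operatorname{td}(H)$. If some component is reachable from all components, the minimum is the same for procedures that handle only local specifications.*

*Proof.* By Cor. 1, we must minimize over extensions without a joined fork.

Take an elimination forest of depth $\operatorname{td}(H)$. Each scope is a clique of $H$, so it lies on one path from a root. Let $O_i'$ consist of the deepest member of $O_i$ and all its ancestors. Then $O_i'\supseteq O_i$ and $|O_i'|\le\operatorname{td}(H)$. A controller that reads a component also reads its ancestors, so the new audiences are nested along every path from a root. The new scope $O_i'\cup\mathcal N(i)$ lies on the path to the deepest member of $F_i$. Hence there is no joined fork.

Conversely, take an extension without a joined fork, with audiences $A_a'$. Number the components, and write $a\prec b$ if $A_a'\supsetneq A_b'$, or if $A_a'=A_b'$ and $a<b$. This is a strict partial order. If $a\prec b$, then $b\in A_a'$, and so $a\in O_b'$. The predecessors of $b$ thus lie in one scope and are pairwise comparable. It follows that $\prec$ is the ancestor relation of a forest in which
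$$\operatorname{depth}(b)\le|O_b'|. \tag{6}$$
The endpoints of an edge of $H$ lie in a common scope, so they are comparable. This is therefore an elimination forest, and $\operatorname{td}(H)\le\max_b|O_b'|$. ∎

**Remark 2.** Every controller for an architecture is also a controller for its extensions. So whenever an instance is $\delta$-solvable without communication, the procedure returns a $\delta$-correct controller in which each station reads at most $\operatorname{td}(H)$ states.

## VIII. An Example

Suppose that $H$ has a Hamiltonian path. In an elimination forest, let $n_d$ be the number of vertices of depth at most $d$. Deleting them cuts the path into at most $n_d+1$ segments, and each segment lies in a single subtree rooted at depth $d+1$. Hence $n_{d+1}\le2n_d+1$, which gives $n_d\le2^d-1$. By (6), in an extension without a joined fork,
$$\text{at most }2^d-1\text{ controllers read }d\text{ or fewer states.} \tag{7}$$
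For a cascade of $N$ components, $H$ is a path, and a balanced binary search tree is an elimination forest. The communication requirement is therefore exactly $\lceil\log_2(N+1)\rceil$.

Now take the interconnection graph of the example in [1]. It has components $\Sigma_{1,i}$ and $\Sigma_{2,i}$ for $1\le i\le N$. The two members of each pair are in feedback, and $\Sigma_{1,i-1}$ drives $\Sigma_{1,i}$. Moralization adds the edges between $\Sigma_{1,i-1}$ and $\Sigma_{2,i}$.

Arrange the $\Sigma_{1,i}$ in a balanced binary search tree. Place $\Sigma_{2,1}$ below $\Sigma_{1,1}$, and for $i>1$ place $\Sigma_{2,i}$ below the deeper of $\Sigma_{1,i-1}$ and $\Sigma_{1,i}$. This is an elimination forest of depth at most $\lceil\log_2(N+1)\rceil+1$.

Conversely, $\Sigma_{2,1},\Sigma_{1,1},\Sigma_{2,2},\Sigma_{1,2},\dots$ is a Hamiltonian path. If every controller reads at most $d$ states, (7) gives $2^d\ge2N+1$, and hence $2^d\geq2N+2$. So the requirement is exactly $\lceil\log_2(N+1)\rceil+1$. Since $\Sigma_{1,N}$ is reachable from every component, this also holds for local specifications.

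For $N=100$, eight of the 200 component states per controller suffice for robustly complete synthesis, for all dynamics of Sec. IV on this graph. With at most seven, every architecture leaves the problem undecidable, already for stable, weakly coupled components with local disturbances and local safe sets. Particular instances, such as the linear one solved in [1], may of course need no communication.

## IX. Conclusion

For sampled networks with local disturbances, a global safe set and one ω-regular objective per controller, synthesis can be made complete up to a margin exactly when the architecture has no joined fork. In that case local abstractions and finite-state contracts suffice. Otherwise neither an algorithm nor finite-state controllers suffice, however weak the coupling. The number of states per controller needed for completeness is the tree-depth of the moralized interconnection graph.

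Three questions remain open. We have not determined the complexity of the decidable cases. We have not classified purely local specifications on graphs in which no component is reachable from all others. Finally, Thm. 3 uses the prescribed sampling period, and the boundary may differ if controllers can act arbitrarily fast.
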